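# The minimal displacement of compositions and convex combinations of nonexpansive mappings on Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Moursi proved that the minimal displacement of a composition of firmly nonexpansive mappings on a Hilbert space is at most the sum of the minimal displacements of the factors. They later extended this to averaged mappings.

We give exact formulas for the minimal displacement of compositions and convex combinations of arbitrary nonexpansive mappings on an arbitrary Hadamard space. For compositions, the formula yields a sharp bound that needs no averagedness. In particular, the Bauschke–Moursi inequality holds in every Hadamard space. We also characterize the mappings that satisfy this inequality against every nonexpansive second factor. In Hilbert space, they include all strongly nonexpansive mappings.

## 1 Introduction and Standing Assumptions

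Our setting is the following:

$$\boxed{(X,d)\text{ is a Hadamard space, i.e., a complete CAT(0) space, with base point }o.}$$

Examples are Hilbert spaces and their closed convex subsets, the Hilbert ball, Hadamard manifolds and complete metric trees. No local compactness is assumed. We put $|x|:=d(o,x)$ and write $(1-\theta)x\oplus\theta y$ for the point of the segment $[x,y]$ at distance $\theta d(x,y)$ from $x$.

Let $T\colon X\to X$ be *nonexpansive*, i.e., 1-Lipschitz. It is *averaged* if $T=(1-\alpha)\mathrm{Id}\oplus\alpha N$ with $0<\alpha<1$ and $N$ nonexpansive. It is *firmly nonexpansive* if

$$d(Tx,Ty)\le d\big((1-\theta)x\oplus\theta Tx,\ (1-\theta)y\oplus\theta Ty\big)$$

for all $x,y\in X$ and $\theta\in[0,1]$. Projectors onto closed convex sets and proximal mappings are firmly nonexpansive [1]. The *minimal displacement* of $T$ is

$$\boxed{\tau_T:=\inf_{x\in X}d(x,Tx).}\tag{1}$$

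In Hilbert space, $\tau_T=\|v_T\|$, where the *minimal displacement vector* $v_T$ is the element of least norm in $\overline{\operatorname{ran}}(\mathrm{Id}-T)$. We fix $m\ge2$, set $I:=\{1,\dots,m\}$, and assume only that

$$\boxed{(\forall i\in I)\quad T_i\colon X\to X\text{ is nonexpansive.}}$$

*How is the minimal displacement of a composition, or of a convex combination, determined by $T_1,\dots,T_m$?*

For firmly nonexpansive mappings on a Hilbert space, Bauschke and Moursi [7, Theorem 2.2] proved

$$\tau_{T_m\cdots T_1}\le\tau_{T_1}+\dots+\tau_{T_m},\tag{2}$$

which contains the earlier results of [5, 6]. Their sequel [8, Theorem 4.1] gives more:

> *If $X$ is a Hilbert space and all but at most one of the $T_i$ are averaged, then $\overline{\operatorname{ran}}(\mathrm{Id}-T_m\cdots T_1)=\overline{\sum_i\operatorname{ran}(\mathrm{Id}-T_i)}$.*

They also showed that (2) fails for general nonexpansive mappings. Quantitative versions of the case $\tau_{T_1}=\dots=\tau_{T_m}=0$ are due to Kohlenbach [13] and Sipoş [17]. In [18], Sipoş extended that case to the supercoercively super strongly nonexpansive mappings, a subclass of the strongly nonexpansive mappings of Bruck and Reich [10].

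All of these works are set in Hilbert space and descend from the Brezis–Haraux theorem. Compositions can behave differently in Hadamard spaces. Lytchak and Petrunin [14] found a composition $T$ of projectors for which $d(T^nx,T^{n+1}x)\not\to0$, which is impossible in Hilbert space by [5].

We replace monotone operators by Busemann functions. Let $\partial X$ be the (possibly empty) set of unit-speed geodesic rays issuing from $o$. For $\xi,\eta\in\partial X$, put

$$b_\xi(x):=\lim_{t\to\infty}\big(d(x,\xi(t))-t\big),\qquad D(\xi,\eta):=\lim_{t\to\infty}\frac{d(\xi(t),\eta(t))}{t}\in[0,2],$$

and

$$\boxed{K_T(\xi,\eta):=\sup_{x\in X}\big(b_\eta(Tx)-b_\xi(x)\big),\qquad\sigma_T(\xi):=K_T(\xi,\xi).}\tag{3}$$

Both functions in (3) take values in $]-\infty,+\infty]$. In Hilbert space, $\partial X$ is the unit sphere, $b_\xi=-\langle\xi,\cdot\rangle$, and $\sigma_T$ is the support function of $\operatorname{ran}(\mathrm{Id}-T)$. We define the *rotation* of $T$ by

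$$\rho_T:=\sup\big(\{0\}\cup\{D(\xi,\eta)\mid K_T(\xi,\eta)<+\infty\}\big),\tag{4}$$

and call $T$ *rotation-free* if $\rho_T=0$. Our results are as follows.

- For arbitrary nonexpansive factors, we compute $\tau_{T_m\cdots T_1}$ exactly from $K_{T_1},\dots,K_{T_m}$. For all $p_1,\dots,p_m,q\in X$, this gives the sharp bound (Theorem 3.2)
$$\tau_{T_m\cdots T_1}\le\sum_{i\in I}\big(d(p_i,T_ip_i)+\rho_{T_i}\,d(p_i,q)\big).$$
- Averaged and firmly nonexpansive mappings are rotation-free, as are strongly nonexpansive mappings on Hilbert spaces. If all factors but at most one are rotation-free, then $\sigma_{T_m\cdots T_1}=\sum_i\sigma_{T_i}$ and (2) holds (Theorem 3.4).
- Conversely, if $\tau_{ST}\le\tau_S+\tau_T$ for every nonexpansive $S$, then $T$ is rotation-free (Theorem 3.7).
- The assignment $T\mapsto K_T$ preserves convex combinations exactly (Theorem 4.2).

To our knowledge, the first three items go beyond the literature even in Hilbert space.

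The method has two sources. The function $K_T$ is a metric version of the logarithm of the angular derivative in Julia's lemma, which was studied for proper Gromov hyperbolic spaces in [2, 3]. The duality between $\tau_T$ and horofunctions is due to Gaubert and Vigeral [11]. The step that connects them is an exact chain rule for $K_T$ on Hadamard spaces (Proposition 3.1).

Section 2 concerns a single mapping, Section 3 compositions, and Section 4 convex combinations. For background on Hadamard spaces, see [4, 9, 19].

## 2 Auxiliary Results

Let $x_\theta:=(1-\theta)x\oplus\theta x'$ and $y_\theta:=(1-\theta)y\oplus\theta y'$. We use three standard inequalities (see [19, Section 2]), the last of which is Reshetnyak's quadruple inequality:

$$d(y,x_\theta)^2\le(1-\theta)d(y,x)^2+\theta d(y,x')^2-\theta(1-\theta)d(x,x')^2,\tag{5}$$

$$d(x_\theta,y_\theta)\le(1-\theta)d(x,y)+\theta d(x',y'),\tag{6}$$

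$$d(x,y')^2+d(x',y)^2\le d(x,y)^2+d(x',y')^2+2d(x,x')d(y,y').\tag{7}$$

Each $b_\xi$ is convex and 1-Lipschitz, and $b_\xi(\xi(t))=-t$. By (6), $D(\xi,\eta)=0$ only if $\xi=\eta$. A change of base point replaces rays by asymptotic rays and adds constants to Busemann functions [9, Chapter II.8]. It therefore affects neither $\sigma_T$ nor $\rho_T$.

By [9, Proposition II.9.8], the angular metric on $\partial X$ satisfies

$$\cos\angle(\xi,\eta)=\lim_{s,t\to\infty}\frac{s^2+t^2-d(\xi(s),\eta(t))^2}{2st}.$$

Taking $s=t$, or letting $t\to\infty$ first, we get

$$D(\xi,\eta)^2=2-2\cos\angle(\xi,\eta),\qquad\lim_{s\to\infty}\frac{b_\eta(\xi(s))}{s}=-\cos\angle(\xi,\eta).\tag{8}$$

Apply (7) to $(x,x',y,y')=(p,q,\eta(t),\xi(t))$, subtract $2t^2$, divide by $2t$, and let $t\to\infty$. This gives

$$(b_\xi-b_\eta)(p)\le(b_\xi-b_\eta)(q)+D(\xi,\eta)\,d(p,q).\tag{9}$$

For $y\in X$, set $h_y:=d(\cdot,y)-|y|$, and let $g_y$ be the unit-speed geodesic from $o$ to $y$. We write $y_n\to\xi\in\partial X$ if $|y_n|\to\infty$ and $g_{y_n}(s)\to\xi(s)$ for every $s\ge0$. A map $y\colon[0,\infty[\to X$ *follows* $\xi$ if $d(y(t),\xi(t))/t\to0$. In that case $|y(t)|/t\to1$, and $y(t)\to\xi$ by (6).

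**Lemma 2.1.** *Let $x,y\in X$, $0<s\le|y|$, and $z:=g_y(s)$. Then*

$$d(x,z)^2\le|x|^2+2s\,h_y(x)+s^2,\tag{10}$$

$$h_y(x)\le h_z(x)\le h_y(x)+\frac{|x|^2}{2s}.\tag{11}$$

*Moreover, for every $\xi\in\partial X$ and $s\ge0$,*

$$d(x,\xi(s))^2\le|x|^2+2s\,b_\xi(x)+s^2,\tag{12}$$

*and $y_n\to\xi$ implies $h_{y_n}\to b_\xi$ pointwise.*

*Proof.* Write $L:=|y|$ and $h:=h_y(x)$, so that $h^2\le|x|^2$. By (5),

$$d(x,z)^2\le\big(1-\tfrac sL\big)|x|^2+\tfrac sL(L+h)^2-s(L-s)=|x|^2+2sh+s^2+\tfrac sL(h^2-|x|^2).$$

This proves (10). The left half of (11) is the triangle inequality. The right half follows from (10), because $d(x,z)^2\ge s^2+2sh_z(x)$. To obtain (12), take $y=\xi(t)$ in (10) and let $t\to\infty$. Finally, if $y_n\to\xi$, then (11) gives $\limsup_n|h_{y_n}(x)-h_{\xi(s)}(x)|\le|x|^2/(2s)$. Now let $s\to\infty$. ∎

The next lemma is an elementary instance of ray approximation in the spirit of [12]. It takes the place of compactness.

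**Lemma 2.2.** *If $y\colon[0,\infty[\to X$ is 1-Lipschitz and $t-|y(t)|$ is bounded above, then $y$ follows some $\eta\in\partial X$.*

*Proof.* Choose $C$ such that $t-C\le|y(t)|\le t+C$ for all $t$. Then $|y(t)|^2\ge t^2-2Ct$. Let $c_t\colon[0,t]\to X$ be the constant-speed geodesic from $o$ to $y(t)$. For $0<s\le t$ and $\theta:=s/t$, inequality (5) gives

$$d(y(s),c_t(s))^2\le(1-\theta)(s+C)^2+\theta(t-s)^2-\theta(1-\theta)(t^2-2Ct)\le4Cs+C^2.$$

Since $y(s)=c_s(s)$, (6) yields

$$d(c_s(r),c_t(r))\le\frac rs\sqrt{4Cs+C^2}\qquad(0\le r\le s\le t).$$

By completeness, $\eta(r):=\lim_{t\to\infty}c_t(r)$ exists for every $r$. The speed $|y(t)|/t$ of $c_t$ tends to 1, so $\eta\in\partial X$. Letting $t\to\infty$ in the first estimate, we obtain $d(y(s),\eta(s))^2\le4Cs+C^2$. ∎

Part (i) below is the usual argument for Julia's lemma; compare [2, Lemma 6.14].

**Lemma 2.3.** *Let $T$ be nonexpansive and let $\xi,\eta\in\partial X$.*

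(i) *If $y$ follows $\xi$ and $T\circ y$ follows $\eta$, then $K_T(\xi,\eta)\le\liminf_{t\to\infty}\big(|y(t)|-|Ty(t)|\big)$.*

(ii) *If $\kappa:=K_T(\xi,\eta)<+\infty$, then $T\circ\xi$ follows $\eta$. Moreover, $t-|T\xi(t)|\le\kappa$ for all $t$, and $t-|T\xi(t)|\to\kappa$.*

*Proof.* (i): For each $x\in X$, nonexpansiveness gives

$$h_{Ty(t)}(Tx)-h_{y(t)}(x)\le|y(t)|-|Ty(t)|.$$

By Lemma 2.1, the left side tends to $b_\eta(Tx)-b_\xi(x)$.

(ii): We have $-|T\xi(t)|\le b_\eta(T\xi(t))\le\kappa-t$. Hence (12) gives

$$d(T\xi(t),\eta(t))^2\le(t+|To|)^2+2t(\kappa-t)+t^2=O(t).$$

The limit now follows from (i) with $y=\xi$. ∎

Gaubert and Vigeral [11, Theorem 1] proved that $|T^no|/n\to\tau_T$. They also showed that, if $\tau_T>0$, some pointwise limit of functions $h_y$ decreases by at least $\tau_T$ under $T$. We need this limit to be a Busemann function, so we rerun their construction. The approximation of orbits by a ray in (ii) is a special case of the Karlsson–Margulis theorem [12].

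**Proposition 2.4.** *Let $T$ be nonexpansive and put $\tau:=\tau_T$.*

(i) *$\sigma_T\ge-\tau$ on $\partial X$.*

(ii) *If $\tau>0$, there is exactly one $\xi_T\in\partial X$ with $\sigma_T(\xi_T)=-\tau$. It satisfies $d(T^nx,\xi_T(n\tau))/n\to0$ for all $x\in X$, and $\sigma_T(\eta)\ge-\tau\cos\angle(\eta,\xi_T)$ for all $\eta\in\partial X$.*

*Proof.* (i): Divide $-|T^no|\le b_\eta(T^no)\le n\sigma_T(\eta)$ by $n$ and let $n\to\infty$.

(ii): If $z\ne o$ lies on $[o,Tz]$, then (11) and nonexpansiveness give

$$h_z(Tx)\le h_{Tz}(Tx)+\frac{|Tx|^2}{2|z|}\le h_z(x)-d(z,Tz)+\frac{|Tx|^2}{2|z|}.\tag{13}$$

For $k\ge1$, let $z_k$ be the fixed point of the Banach contraction $x\mapsto\frac1{k+1}o\oplus\frac k{k+1}Tx$. Then $z_k\in[o,Tz_k]$ and $|z_k|=k\,d(z_k,Tz_k)\ge k\tau$. Iterating (13), we find $\limsup_kh_{z_k}(T^no)\le-n\tau$ for each $n$. Hence, by (10),

$$\limsup_k d\big(T^no,g_{z_k}(n\tau)\big)^2\le|T^no|^2-n^2\tau^2=:\varepsilon_n^2,$$

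where $0\le\varepsilon_n/n\to0$. For $r\le n\tau$, inequality (6) now gives

$$\limsup_{k,l\to\infty}d\big(g_{z_k}(r),g_{z_l}(r)\big)\le\frac{2r\varepsilon_n}{n\tau}.$$

Letting $n\to\infty$ shows that $(g_{z_k}(r))_k$ is Cauchy for every $r$. Thus $z_k\to\xi_T$ for some $\xi_T\in\partial X$. Passing to the limit in (13) gives $\sigma_T(\xi_T)\le-\tau$, and equality holds by (i).

If $\sigma_T(\eta)<+\infty$, then (12) and $b_\eta(T^no)\le n\sigma_T(\eta)$ yield

$$\limsup_n\frac{d(T^no,\eta(n\tau))^2}{n^2}\le2\tau\big(\tau+\sigma_T(\eta)\big).$$

For $\eta=\xi_T$, this proves the assertion on orbits, because $d(T^nx,T^no)\le|x|$. For general $\eta$, the left side therefore equals $\tau^2D(\xi_T,\eta)^2$. Now (8) gives the last inequality, which implies uniqueness. ∎

We define the *escape vector* of $T$ as the formal multiple $w_T:=\tau_T\,\xi_T$, and we set $\langle\eta,w_T\rangle:=\tau_T\cos\angle(\eta,\xi_T)$. Both are understood to be $0$ if $\tau_T=0$. In Hilbert space, $w_T=\lim_nT^nx/n=-v_T$ by Pazy's theorem [16]. Proposition 2.4 shows that $\sigma_T$ determines $w_T$, and that

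$$\tau_T=\max\big(\{0\}\cup\{-\sigma_T(\xi)\mid\xi\in\partial X\}\big),\qquad-\sigma_T(\eta)\le\langle\eta,w_T\rangle\le\tau_T.\tag{14}$$

## 3 Compositions

Everything in this section rests on the following chain rule.

**Proposition 3.1.** *For all $\xi_0,\xi_m\in\partial X$,*

$$K_{T_m\cdots T_1}(\xi_0,\xi_m)=\min_{\xi_1,\dots,\xi_{m-1}\in\partial X}\ \sum_{i\in I}K_{T_i}(\xi_{i-1},\xi_i).\tag{15}$$

*Proof.* By induction, it suffices to treat $m=2$. For all $\xi_1$ and $x$,

$$b_{\xi_2}(T_2T_1x)-b_{\xi_0}(x)=\big(b_{\xi_2}(T_2T_1x)-b_{\xi_1}(T_1x)\big)+\big(b_{\xi_1}(T_1x)-b_{\xi_0}(x)\big),$$

which gives "$\le$".

For the converse, we may assume that $\kappa:=K_{T_2T_1}(\xi_0,\xi_2)<+\infty$. The curve $y:=T_1\circ\xi_0$ is 1-Lipschitz. By Lemma 2.3(ii), $T_2\circ y$ follows $\xi_2$, and

$$t-\kappa\le|T_2y(t)|\le|y(t)|+|T_2o|.$$

By Lemma 2.2, $y$ follows some $\xi_1\in\partial X$. Apply Lemma 2.3(i) to $T_1$ along $\xi_0$ and to $T_2$ along $y$:

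$$\begin{aligned}K_{T_1}(\xi_0,\xi_1)+K_{T_2}(\xi_1,\xi_2)&\le\liminf_t\big(t-|y(t)|\big)+\liminf_t\big(|y(t)|-|T_2y(t)|\big)\\&\le\liminf_t\big(t-|T_2y(t)|\big)\le\kappa.\qquad∎\end{aligned}$$

Our first main result places no condition on the nonexpansive factors.

**Theorem 3.2.** *We have*

$$\tau_{T_m\cdots T_1}=\max\Big(\{0\}\cup\Big\{-\sum_{i\in I}K_{T_i}(\xi_{i-1},\xi_i)\ \Big|\ \xi_0,\dots,\xi_m\in\partial X,\ \xi_m=\xi_0\Big\}\Big).\tag{16}$$

*If this number is positive, then every maximizing cycle has $\xi_0=\xi_{T_m\cdots T_1}$. Furthermore, for all $p_1,\dots,p_m,q\in X$,*

$$\tau_{T_m\cdots T_1}\le\sum_{i\in I}\big(d(p_i,T_ip_i)+\rho_{T_i}\,d(p_i,q)\big).\tag{17}$$

*Proof.* The first two assertions follow from (15) and Proposition 2.4. To prove (17), take a cycle for which the sum in (16) is finite. Then $D(\xi_{i-1},\xi_i)\le\rho_{T_i}$ for each $i$, and (9) gives

$$\begin{aligned}-K_{T_i}(\xi_{i-1},\xi_i)&\le b_{\xi_{i-1}}(p_i)-b_{\xi_i}(T_ip_i)\\&\le d(p_i,T_ip_i)+(b_{\xi_{i-1}}-b_{\xi_i})(p_i)\\&\le d(p_i,T_ip_i)+\rho_{T_i}\,d(p_i,q)+(b_{\xi_{i-1}}-b_{\xi_i})(q).\end{aligned}$$

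When we sum over $i$, the last terms cancel because $\xi_m=\xi_0$. ∎

We next show that the rotation vanishes for the usual classes of mappings. Recall from [10] that a nonexpansive mapping $T$ on a Hilbert space is *strongly nonexpansive* if $(x_n-y_n)-(Tx_n-Ty_n)\to0$ whenever $(x_n-y_n)$ is bounded and $\|x_n-y_n\|-\|Tx_n-Ty_n\|\to0$.

**Proposition 3.3.** *Let $T$ be nonexpansive. Suppose that, for all sequences with $d(x_n,y_n)$ bounded,*

$$d(x_n,y_n)-d(Tx_n,Ty_n)\to0\quad\Longrightarrow\quad d(x_n,Tx_n)-d(y_n,Ty_n)\to0.\tag{18}$$

*Then $T$ is rotation-free. Condition (18) holds in each of the following cases:*

(i) *$T$ is averaged.*

(ii) *$T$ is firmly nonexpansive.*

(iii) *$X$ is a Hilbert space and $T$ is strongly nonexpansive.*

*Proof.* Suppose that $\kappa:=K_T(\xi,\eta)<+\infty$. By Lemma 2.3(ii),

$$n-\kappa\le|T\xi(n)|\le|To|+\sum_{k=0}^{n-1}d\big(T\xi(k),T\xi(k+1)\big).$$

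Hence the nonnegative numbers $1-d(T\xi(k),T\xi(k+1))$ are summable and tend to $0$. By (18), the increments of $\delta_k:=d(\xi(k),T\xi(k))$ tend to $0$, and so $\delta_k/k\to0$. Since $T\circ\xi$ follows $\eta$, we get $D(\xi,\eta)=0$. Thus $\rho_T=0$.

In case (iii), condition (18) follows from the reverse triangle inequality. For (i) and (ii), apply (5) in both arguments and then use (7). In the notation of Section 2, this gives the well-known estimate

$$d(x_\theta,y_\theta)^2\le(1-\theta)d(x,y)^2+\theta d(x',y')^2-\theta(1-\theta)\big(d(x,x')-d(y,y')\big)^2.$$

Take $(x',y',\theta)=(Nx,Ny,\alpha)$ in case (i), and $(x',y',\theta)=(Tx,Ty,\frac12)$ in case (ii). We obtain

$$d(Tx,Ty)^2\le d(x,y)^2-c\,\big(d(x,Tx)-d(y,Ty)\big)^2,$$

with $c=(1-\alpha)/\alpha$ and $c=\frac12$, respectively. This implies (18). ∎

Condition (18) is not necessary. For instance, a nonexpansive mapping with bounded range has $K_T\equiv+\infty$ and is therefore rotation-free.

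**Theorem 3.4.** *Suppose that all but at most one of $T_1,\dots,T_m$ are rotation-free, and set $T:=T_m\cdots T_1$. Then*

$$\sigma_T=\sigma_{T_1}+\dots+\sigma_{T_m}.\tag{19}$$

*Consequently, $\tau_T$ and $w_T$ are unchanged by every permutation of the factors, and (2) holds. More precisely, if $\tau_T>0$, then*

$$\tau_T\le\sum_{i\in I}\langle\xi_T,w_{T_i}\rangle\le\sum_{i\in I}\tau_{T_i}.\tag{20}$$

*Proof.* Let $T_i$ be rotation-free for all $i\ne j$, and take $\xi_0=\xi_m=\xi$ in (15). If the sum is finite, then $\xi_0=\dots=\xi_{j-1}$ and $\xi_j=\dots=\xi_m$. Thus every $\xi_i$ equals $\xi$, which proves (19). The right side of (19) does not depend on the order of the factors, and $\sigma_T$ determines $w_T$. If $\tau_T>0$, then $\tau_T=-\sum_i\sigma_{T_i}(\xi_T)$, and (14) yields (20). ∎

The first consequence shows how much of [5, 6] survives the example of Lytchak and Petrunin.

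**Corollary 3.5.** *Suppose that each $T_i$ is averaged or firmly nonexpansive and that $\tau_{T_i}=0$. This is the case for projectors onto arbitrary nonempty closed convex sets. Then $\tau_{T_m\cdots T_1}=0$. Moreover, for $0<\alpha<1$, the mapping $R:=(1-\alpha)\mathrm{Id}\oplus\alpha T_m\cdots T_1$ satisfies $d(R^nx,R^{n+1}x)\to0$ for all $x\in X$.*

*Proof.* The first claim follows from Proposition 3.3 and Theorem 3.4. Every averaged mapping $R$ satisfies $d(R^nx,R^{n+1}x)\to\tau_R$ by [15, Theorem 4.2]. Here $\tau_R=\alpha\tau_{T_m\cdots T_1}=0$. ∎

The second consequence contains [7, Theorem 2.2] and [8, Theorem 4.1]. It also shows that strong nonexpansiveness suffices for the qualitative result on approximate fixed points in [18].

**Corollary 3.6.** *Let $X$ be a Hilbert space. Suppose that all but at most one of the $T_i$ are rotation-free, for example strongly nonexpansive. Then*

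$$\overline{\operatorname{ran}}(\mathrm{Id}-T_m\cdots T_1)=\overline{\sum_{i\in I}\operatorname{ran}(\mathrm{Id}-T_i)},\qquad\text{and so}\qquad\|v_{T_m\cdots T_1}\|\le\Big\|\sum_{i\in I}v_{T_i}\Big\|.$$

*Proof.* For every nonexpansive $S$ on $X$, the set $\overline{\operatorname{ran}}(\mathrm{Id}-S)$ is convex [16]. The two sets in question are therefore closed and convex. By (19), they have the same support function. ∎

No larger class of mappings can replace the rotation-free ones in Theorem 3.4.

**Theorem 3.7.** *For a nonexpansive mapping $T\colon X\to X$, the following are equivalent:*

(i) *$T$ is rotation-free.*

(ii) *$\tau_{ST}\le\tau_S+\tau_T$ for every nonexpansive $S\colon X\to X$.*

(iii) *$\sup\{\tau_{ST}\mid S\text{ is nonexpansive and }\operatorname{Fix}S\ne\varnothing\}<+\infty$.*

*Proof.* Theorem 3.4 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (i) fails, so that $\kappa:=K_T(\xi,\eta)<+\infty$ for some $\xi\ne\eta$. For $c>0$, define

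$$S_cx:=\xi\big(\max\{0,\,c-b_\eta(x)\}\big).$$

This mapping is nonexpansive. The continuous function $\varphi(t):=\max\{0,c-b_\eta(\xi(t))\}$ satisfies $\varphi(0)>0$. By (8), it also satisfies $\varphi(t)/t\to\max\{0,\cos\angle(\xi,\eta)\}<1$. Hence $\varphi(t)=t$ for some $t$, and then $\xi(t)\in\operatorname{Fix}S_c$.

On the other hand, for every $x\in X$,

$$b_\xi(S_cTx)\le b_\eta(Tx)-c\le b_\xi(x)+\kappa-c.$$

Since $b_\xi$ is 1-Lipschitz, $\tau_{S_cT}\ge c-\kappa$. As $c$ is arbitrary, (iii) fails. ∎

The next two examples show that (17) and (20) are sharp.

**Example 3.8.** *Let $X=\mathbb C$, let $\omega,p_1,p_2\in\mathbb C$ with $\omega$ of modulus 1, and set $T_1z:=p_1+\omega(z-p_1)$ and $T_2z:=p_2+\bar\omega(z-p_2)$. Then $\rho_{T_1}=\rho_{T_2}=|1-\omega|$, which can be any number in $[0,2]$, and (17) is an equality for $q=p_1$.*

*Proof.* We may take $o=0$. The number $K_{T_1}(\xi,\eta)=\sup_z(\langle\xi,z\rangle-\langle\eta,T_1z\rangle)$ is finite exactly when $\eta=\omega\xi$, and similarly for $T_2$. Moreover, $T_2T_1z=z+(1-\bar\omega)(p_2-p_1)$. Both sides of (17) thus equal $|1-\omega|\,|p_2-p_1|$. ∎

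**Example 3.9.** *Let $f\colon X\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $\operatorname{Prox}_fx$ be the minimizer of $f+\frac12d(x,\cdot)^2$. Fix $q\in\operatorname{dom}f$. For $\xi\in\partial X$, let $\gamma$ be the ray from $q$ asymptotic to $\xi$, and put $f^\infty(\xi):=\lim_{t\to\infty}f(\gamma(t))/t$. Then*

$$\sigma_{\operatorname{Prox}_f}=f^\infty.$$

*Hence, for any such functions $f_1,\dots,f_m$, even with disjoint domains,*

$$\tau_{\operatorname{Prox}_{f_m}\cdots\operatorname{Prox}_{f_1}}=\max\Big(\{0\}\cup\Big\{-\sum_{i\in I}f_i^\infty(\xi)\ \Big|\ \xi\in\partial X\Big\}\Big).$$

*In particular, let $a_i\ge0$ and $\eta_i\in\partial X$ be arbitrary, and set $T_i:=\operatorname{Prox}_{a_ib_{\eta_i}}$. Then $w_{T_i}=a_i\eta_i$, and the first inequality in (20) is an equality whenever $\tau_T>0$. If all $\eta_i$ coincide, then (2) is an equality.*

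*Proof.* Write $P:=\operatorname{Prox}_f$. By (5), the function being minimized is strongly convex, so

$$f(Px)+\tfrac12d(x,Px)^2+\tfrac12d(Px,y)^2\le f(y)+\tfrac12d(x,y)^2\qquad(x,y\in X).\tag{21}$$

Take $y=\gamma(t)$, divide by $t$, and let $t\to\infty$. Since $\gamma$ follows $\xi$, Lemma 2.1 gives $b_\xi(Px)-b_\xi(x)\le f^\infty(\xi)$. Thus $\sigma_P\le f^\infty$.

Conversely, suppose that $\kappa:=\sigma_P(\xi)<+\infty$. By Lemmas 2.3(ii) and 2.1, the curve $p:=P\circ\xi$ follows $\xi$, and

$$d(q,\xi(t))-d(q,p(t))=t-|p(t)|+h_{\xi(t)}(q)-h_{p(t)}(q)\to\kappa.$$

Therefore (21) with $(x,y)=(\xi(t),q)$ gives $\limsup_tf(p(t))/t\le\kappa$. For fixed $r>0$, (6) shows that $(1-\frac rt)q\oplus\frac rt\,p(t)\to\gamma(r)$. Convexity and lower semicontinuity now give $f(\gamma(r))\le f(q)+r\kappa$. Hence $f^\infty(\xi)\le\kappa$.

The formula for the composition follows from Proposition 3.3(ii), (19) and (14). Finally, (8) gives $(a_ib_{\eta_i})^\infty=-a_i\cos\angle(\cdot,\eta_i)$. So $w_{T_i}=a_i\eta_i$ and $\sigma_{T_i}=-\langle\cdot,w_{T_i}\rangle$, and the equalities follow from (19). ∎

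We close this section with fixed points. De Pierro's example (see [7, Example 2.7]) shows that their existence can depend on the order of the factors, even for three projectors in the plane. When closed balls are compact, this requires an unbounded fixed point set.

**Proposition 3.10.** *Suppose that closed balls in $X$ are compact and that all but at most one of the $T_i$ are rotation-free. Then $\operatorname{Fix}(T_m\cdots T_1)$ is nonempty and bounded if and only if $\sum_i\sigma_{T_i}(\xi)>0$ for all $\xi\in\partial X$. In particular, this property does not depend on the order of the factors.*

*Proof.* Set $T:=T_m\cdots T_1$, so that $\sigma_T=\sum_i\sigma_{T_i}$.

Suppose first that $\operatorname{Fix}T$ is unbounded or empty. Then there are points $z_k\in[o,Tz_k]$ with $|z_k|\to\infty$. In the unbounded case, take fixed points. In the empty case, take the points from the proof of Proposition 2.4. These satisfy $d(z_k,Tz_k)=|z_k|/k$, so a bounded subsequence would cluster at a fixed point. By the Arzelà–Ascoli theorem, a subsequence of $(z_k)$ converges to some $\xi\in\partial X$, and (13) gives $\sigma_T(\xi)\le0$.

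Conversely, suppose that $\sigma_T(\xi)\le0$ and that $T$ has a fixed point. We may take this point as $o$. Then $|T\xi(t)|\le t$ and $b_\xi(T\xi(t))\le-t$, so (12) gives $T\xi(t)=\xi(t)$ for all $t$. Thus $\operatorname{Fix}T$ is unbounded. ∎

## 4 Convex Combinations

Fix positive weights $(\lambda_i)_{i\in I}$ with sum 1. The *barycenter* of $y_1,\dots,y_m\in X$ is the unique minimizer of $\sum_i\lambda_id(\cdot,y_i)^2$. We need the following properties.

**Fact 4.1** (see [19, Sections 4 and 6]). *Let $\bar y$ and $\bar z$ be the barycenters of $(y_i)_{i\in I}$ and $(z_i)_{i\in I}$. Then:*

(i) *$\sum_i\lambda_id(\bar y,y_i)^2\le\sum_i\lambda_i|y_i|^2-|\bar y|^2$.*

(ii) *$f(\bar y)\le\sum_i\lambda_if(y_i)$ for every continuous convex $f\colon X\to\mathbb R$.*

(iii) *$d(\bar y,\bar z)\le\sum_i\lambda_id(y_i,z_i)$.*

Define

$$\boxed{\overline Tx:=\text{the barycenter of }T_1x,\dots,T_mx.}$$

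This mapping is nonexpansive by (iii), and it equals $\sum_i\lambda_iT_i$ in Hilbert space. Although Busemann functions need not be affine, Jensen's inequality (ii) loses nothing at the level of $K$.

**Theorem 4.2.** *We have $K_{\overline T}=\sum_{i\in I}\lambda_iK_{T_i}$. Consequently,*

$$\tau_{\overline T}=\max\Big(\{0\}\cup\Big\{-\sum_{i\in I}\lambda_i\sigma_{T_i}(\xi)\ \Big|\ \xi\in\partial X\Big\}\Big)\le\sum_{i\in I}\lambda_i\tau_{T_i}.$$

*If $\tau_{\overline T}>0$, then $\tau_{\overline T}\le\sum_i\lambda_i\langle\xi_{\overline T},w_{T_i}\rangle$.*

*Proof.* Fact 4.1(ii), applied to $b_\eta$, gives $K_{\overline T}(\xi,\eta)\le\sum_i\lambda_iK_{T_i}(\xi,\eta)$.

For the converse, suppose that $\kappa:=K_{\overline T}(\xi,\eta)<+\infty$, and set $y:=\overline T\circ\xi$ and $y_i:=T_i\circ\xi$. By Lemma 2.3(ii), $y$ follows $\eta$ and $|y(t)|\ge t-\kappa$. For large $t$, Fact 4.1(i) therefore gives

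$$\sum_i\lambda_id(y(t),y_i(t))^2\le\sum_i\lambda_i(t+|T_io|)^2-(t-\kappa)^2=O(t).$$

Hence every $y_i$ follows $\eta$. By Lemma 2.3(i), and Fact 4.1(ii) applied to $|\cdot|$,

$$\sum_i\lambda_iK_{T_i}(\xi,\eta)\le\liminf_t\Big(t-\sum_i\lambda_i|y_i(t)|\Big)\le\liminf_t\big(t-|y(t)|\big)\le\kappa.$$

The remaining assertions follow from (14) and Proposition 2.4(ii). ∎

In Hilbert space, the case $\xi=\eta$ recovers the range formula of [8, Theorem 5.1] and the bound $\|v_{\overline T}\|\le\|\sum_i\lambda_iv_{T_i}\|$ of [7, Theorem 3.2]. The mappings $\operatorname{Prox}_{a_ib_{\eta_i}}$ of Example 3.9 show that the bounds in Theorem 4.2 are sharp.

Combining the two sum formulas, we find that the cyclic and the parallel iteration escape in the same direction.

**Corollary 4.3.** *Suppose that $\lambda_1=\dots=\lambda_m=1/m$ and that all but at most one of the $T_i$ are rotation-free. Then $w_{T_m\cdots T_1}=m\,w_{\overline T}$. In particular, $\tau_{T_m\cdots T_1}=m\,\tau_{\overline T}$.*

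*Proof.* Theorems 3.4 and 4.2 give $\sigma_{T_m\cdots T_1}=m\,\sigma_{\overline T}$. Now apply Proposition 2.4. ∎

## References

Where an arXiv number is given, statement numbers refer to the arXiv version.

[1] D. Ariza-Ruiz, L. Leuştean and G. López-Acedo, Firmly nonexpansive mappings in classes of geodesic spaces, *Trans. Amer. Math. Soc.* 366 (2014).

[2] L. Arosio, M. Fiacchi, S. Gontard and L. Guerini, The horofunction boundary of a Gromov hyperbolic space, arXiv:2012.09848.

[3] L. Arosio, M. Fiacchi, L. Guerini and A. Karlsson, Backward dynamics of non-expanding maps in Gromov hyperbolic metric spaces, arXiv:2210.17480.

[4] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, 2014.

[5] H.H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular, *Proc. Amer. Math. Soc.* 131 (2003).

[6] H.H. Bauschke, V. Martín-Márquez, S.M. Moffat and X. Wang, Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular, *Fixed Point Theory Appl.* 2012:53.

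[7] H.H. Bauschke and W.M. Moursi, The magnitude of the minimal displacement vector for compositions and convex combinations of firmly nonexpansive mappings, *Optim. Lett.* 12 (2018), arXiv:1712.00487.

[8] H.H. Bauschke and W.M. Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, *Found. Comput. Math.* 20 (2020), arXiv:1809.01196.

[9] M.R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.

[10] R.E. Bruck and S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston J. Math.* 3 (1977).

[11] S. Gaubert and G. Vigeral, A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces, *Math. Proc. Cambridge Philos. Soc.* 152 (2012), arXiv:1012.4765.

[12] A. Karlsson and G.A. Margulis, A multiplicative ergodic theorem and nonpositively curved spaces, *Comm. Math. Phys.* 208 (1999).

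[13] U. Kohlenbach, A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space, *Found. Comput. Math.* 19 (2019).

[14] A. Lytchak and A. Petrunin, Cyclic projections in Hadamard spaces, arXiv:2104.09026.

[15] A. Nicolae, Asymptotic behavior of averaged and firmly nonexpansive mappings in geodesic spaces, *Nonlinear Anal.* 87 (2013), arXiv:1210.2105.

[16] A. Pazy, Asymptotic behavior of contractions in Hilbert space, *Israel J. Math.* 9 (1971).

[17] A. Sipoş, Quantitative inconsistent feasibility for averaged mappings, arXiv:2001.01513.

[18] A. Sipoş, The computational content of super strongly nonexpansive mappings and uniformly monotone operators, arXiv:2303.02768.

[19] K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, *Contemp. Math.* 338 (2003).
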